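\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\newcommand{\sF}{{\mathsf F}}
\newcommand{\sG}{{\mathsf G}}
\newcommand{\sH}{{\mathsf H}}
\newcommand{\sK}{{\mathsf K}}
\newcommand{\sL}{{\mathsf L}}
\newcommand{\sfb}{{\mathsf b}}
\newcommand{\sfc}{{\mathsf c}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\mcF}{{\mathscr F}}
\newcommand{\mcG}{{\mathscr G}}
\newcommand{\mcL}{{\mathscr L}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\Hx}{{\mathcal X}}
\newcommand{\Hl}{{\mathcal V}}
\newcommand{\Hy}{{\mathcal Y}}
\newcommand{\ps}[1]{\langle #1 \rangle}
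\newcommand{\wn}{{\widetilde \nabla}}

\title{A Short Convergence Proof for the\\
Fully Stochastic Primal-Dual Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Bianchi, Hachem and Salim on the
almost sure convergence of the averaged iterates of their stochastic
primal-dual algorithm. It uses elementary properties of the proximity operator
and of the Moreau envelope, together with the martingale convergence theorem.
Neither random maximal monotone operators nor differential inclusions are
involved. Five of the eight original assumptions, including the linear
regularity of the random domains, turn out to be unnecessary. This is
illustrated on a problem with infinitely many constraints.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Regularized and constrained estimation problems often take the form
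\begin{equation}
\label{pb}
\min_{x \in \Hx} \sF(x) + \sG(x) + \sH(\sL x),
\end{equation}
where $\sL$ is a linear map between Euclidean spaces $\Hx$ and $\Hl$, the three
functions are proper, convex and lower semicontinuous, and $\sF$ is finite.
Bianchi, Hachem and Salim~\cite{bhs} considered the situation where $\sF$,
$\sG$, $\sL$ and the Fenchel conjugate $\sH^\star$ are all expectations, which
can only be sampled. They introduced a primal-dual algorithm that draws one
sample per iteration, and showed that the weighted averages of its iterates
converge almost surely to a saddle point of the Lagrangian.

Their proof is a reduction to the main results of Bianchi and Hachem~\cite{bh},
where the difficulty lies. There, the interpolated iterates are shown to form
an asymptotic pseudotrajectory of a differential inclusion governed by a
maximal monotone operator, and the averages are handled through the invariant
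measures of the semiflow. For the algorithm without a forward step,
Bianchi~\cite{bia} gave a discrete-time proof. It requires the uniform
integrability of averaged Yosida approximations, which for random domains is
derived from estimates on the distance from the iterates to the common domain.
Both approaches treat random domains by means of a linear regularity
assumption. The recent direct analysis of the stochastic proximal gradient
method by Madariaga~\cite{mad} concerns minimization with a smooth forward term
and a nonrandom domain.

In this paper, the theorem of~\cite{bhs} is proven by working with function
values. One iteration bounds a primal-dual gap in which the functions used
through their proximity operators are replaced by their Moreau envelopes. The
main point is that the error made in this replacement never has to be
estimated. Envelopes increase as their parameter decreases, so we can freeze
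the parameter, pass to the limit in the averages, and only then remove the
smoothing by monotone convergence.

The ingredients have earlier sources. The stability estimate is a variant
of~\cite[Prop.~1]{bia}, of the almost supermartingale type of Robbins and
Siegmund~\cite{rs}, and it starts from the same comparison as~\cite{mad}.
One-step inequalities involving Moreau envelopes were used by Patrascu and
Necoara~\cite{pn} to obtain rates under linear regularity. Vanishing smoothing
was combined with square integrable multipliers by Fercoq \emph{et
al.}~\cite{fanc}, for a different algorithm. The uniqueness of the cluster
point is the Opial-type argument of Br\'ezis and Browder~\cite{bb} and
Passty~\cite{pas}.

Section~\ref{sec:pb} contains the statement, its comparison with the one
in~\cite{bhs}, and an example. The proof is in Section~\ref{sec:proof}.

\paragraph*{Some notations.}
We write $\Gamma_0(\Hx)$ for the class of proper lower semicontinuous convex
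functions on $\Hx$. For $\phi \in \Gamma_0(\Hx)$, the domain is $\dom\phi$, the
subdifferential is $\partial\phi$, and $\prox_\phi(v)$ is the minimizer of
$\phi + \|\cdot - v\|^2/2$. Matrices carry the operator norm. The function
$\iota_D$ equals $0$ on the set $D$ and $+\infty$ elsewhere. The letter $C$
stands for a finite deterministic constant that does not depend on $n$ and may
change from line to line.

\section{Problem statement and main result}
\label{sec:pb}

The setting is that of~\cite{bhs}. Let $(\Xi,\mcG,\mu)$ be a complete
probability space, and write $\bE_\mu$ for the integral with respect to $\mu$.
Let $f, g : \Xi\times\Hx \to (-\infty,\infty]$ and
$p : \Xi\times\Hl \to (-\infty,\infty]$ be convex normal integrands. This means
that, after a null set is discarded, $f(s,\cdot)$, $g(s,\cdot)$ and
$p(s,\cdot)$ are of class $\Gamma_0$, with epigraphs that depend measurably on
$s$ \cite[Chap.~14]{rw}. Let $L$ be an integrable function on $\Xi$ whose
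values are linear maps from $\Hx$ to $\Hl$. The data of Problem~\eqref{pb} are
\[
\sF(x) = \bE_\mu f(\cdot,x), \quad \sG(x) = \bE_\mu g(\cdot,x), \quad
\sH^\star(\lambda) = \bE_\mu p(\cdot,\lambda), \quad \sL = \bE_\mu L ,
\]
where an integral is $+\infty$ whenever the positive part of the integrand is
not integrable. It is assumed that $f(\cdot,x)$ is integrable for every $x$,
that $\sG \in \Gamma_0(\Hx)$, and that $\sH^\star \in \Gamma_0(\Hl)$.

The saddle points of the Lagrangian
$\sF(x) + \sG(x) - \sH^\star(\lambda) + \ps{\sL x,\lambda}$ form the set $\cS$
of the solutions $(x,\lambda)$ of
\begin{equation}
\label{saddle}
0 \in \partial\sF(x) + \partial\sG(x) + \sL^T\lambda, \qquad
0 \in -\sL x + \partial\sH^\star(\lambda).
\end{equation}
By an \emph{$r$-integrable representation} of $(x,\lambda)\in\cS$, we mean
three functions $\varphi_f,\varphi_g,\varphi_p \in \mcL^r(\mu)$ such that
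$\varphi_f(s) \in \partial f(s,x)$, $\varphi_g(s) \in \partial g(s,x)$ and
$\varphi_p(s) \in \partial p(s,\lambda)$ for almost every $s$, and
\begin{equation}
\label{rep}
\bE_\mu\varphi_f + \bE_\mu\varphi_g + \sL^T\lambda = 0, \qquad
-\sL x + \bE_\mu\varphi_p = 0 .
\end{equation}

Fix a jointly measurable map $\wn f$ such that, for each $x$,
$\wn f(s,x) \in \partial f(s,x)$ for almost every $s$. Let $(\xi_n)_{n\geq1}$
be independent random variables with law $\mu$ on a probability space
$(\Omega,\mcF,\bP)$, and let $(\gamma_n)_{n\geq 1}$ be positive numbers. From
an arbitrary point $(x_0,\lambda_0)$, the algorithm of~\cite{bhs} computes
\begin{equation}
\label{algo}
\begin{split}
x_{n+1} &= \prox_{\gamma_{n+1} g(\xi_{n+1},\cdot)}
 \bigl( x_n - \gamma_{n+1}(\wn f(\xi_{n+1},x_n) + L(\xi_{n+1})^T\lambda_n)
 \bigr), \\
\lambda_{n+1} &= \prox_{\gamma_{n+1} p(\xi_{n+1},\cdot)}
 \bigl( \lambda_n + \gamma_{n+1} L(\xi_{n+1}) x_n \bigr),
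\end{split}
\end{equation}
and returns the averages
\[
(\bar x_n,\bar\lambda_n) = \frac{1}{\tau_n}\sum_{k=1}^n \gamma_k
 (x_k,\lambda_k), \qquad \tau_n = \sum_{k=1}^n \gamma_k .
\]

\begin{theorem}
\label{th}
Suppose that the following conditions are met for some integer $m \geq 1$.
\begin{enumerate}
\item\label{a:step} $\sum_n \gamma_n = \infty$ and $\sum_n\gamma_n^2 < \infty$.
\item\label{a:rep} Some point of $\cS$ has a $2m$-integrable representation,
and every point of $\cS$ has a $2$-integrable representation.
\item\label{a:growth} $\|L\| \in \mcL^{2m}(\mu)$, and
$\|\wn f(s,x)\| \leq \beta(s)(1+\|x\|)$ for all $x$, where
$\beta\in\mcL^{2m}(\mu)$.
\end{enumerate}
Then $\sup_n \bE\|(x_n,\lambda_n)\|^{2m} < \infty$, and
$(\bar x_n,\bar\lambda_n)$ converges almost surely (a.s.) to an $\cS$-valued
random variable.
\end{theorem}

The proof also covers a random initial point in $\mcL^{2m}(\Omega)$ that is
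independent of $(\xi_n)$.

Let us compare this statement with \cite[Th.~2.1]{bhs}. The conclusions are
identical, and our three conditions are contained in Assumptions~1, 3 and~5 of
that theorem, which therefore follows in full. Its further requirements are
$m\geq2$, $\gamma_{n+1}/\gamma_n\to1$, a fourth moment bound on $\wn f$, and
five more assumptions:
\begin{itemize}
\item the interchange $\partial\sG(x) = \bE_\mu\partial g(\cdot,x)$ at every
$x$, the right-hand side being the closure of the set of the integrals of the
integrable selections (Assumption~2);
\item moment bounds on the least norm subgradients of $g$ (Assumption~4);
\item linear regularity, that is,
$\dist(x,\dom\partial\sG)^2 \leq
C\int\dist(x,\dom\partial g(s,\cdot))^2\mu(ds)$ for every $x$ (Assumption~6);
\item a rate for the convergence of $\prox_{\gamma g(s,\cdot)}$ to a projection
as $\gamma\to0$ (Assumption~7);
\item the same four properties for $p$ (Assumption~8).
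\end{itemize}
None of these requirements is used below. The next example shows that their
removal enlarges the scope of the theorem.

\begin{example}
Take $\Hx=\bR^2$, $f(s,x) = \|x\|^2/2$ and $p(s,\lambda) = \ps{c(s),\lambda}$,
with $c$ and $L$ square integrable, and put $\sfc = \bE_\mu c$. Let
$g(s,\cdot)$ be the indicator function of the half-plane
$\{x : \ps{a(s),x}\leq1\}$, where $a$ is uniformly distributed on the unit
circle. Then $\sG = \iota_D$, where $D$ is the closed unit disk, and
Problem~\eqref{pb} asks for the point $x_\star$ of least norm in $D$ such that
$\sL x_\star = \sfc$. Suppose that the equation $\sL x = \sfc$ has a solution
in the interior of $D$. Then
$\cS = \{(x_\star,\lambda) : \sL^T\lambda = -x_\star\}$ is nonempty, each of
its points has the representation $(x_\star,0,c)$, and Theorem~\ref{th} applies
with $m=1$.

However, the interchange fails when $\|x\|=1$, since $\partial g(s,x)=\{0\}$
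for almost every $s$ while $\partial\sG(x)$ is a half-line. Linear regularity
fails as well: when $\|x\|=1+t$, the mean squared distance from $x$ to the
half-plane is at most $t^2\mu(\ps{a,x}>1) = o(t^2)$ as $t\downarrow0$.
\end{example}

\section{Proof of Theorem~\ref{th}}
\label{sec:proof}

We first list the textbook facts that will be used. Let $\phi$ be of class
$\Gamma_0$ on a Euclidean space, and let $\gamma>0$. Then
$w = \prox_{\gamma\phi}(v)$ if and only if $v-w \in \gamma\partial\phi(w)$. If
also $w' = \prox_{\gamma\phi}(v')$, the monotonicity of $\partial\phi$ gives
\begin{equation}
\label{firm}
\|w-w'\|^2 + \|(v-w)-(v'-w')\|^2 \leq \|v-v'\|^2 .
\end{equation}
The Moreau envelope
$\phi_\gamma(v) = \min_w \{\phi(w) + \|w-v\|^2/(2\gamma)\}$ is finite and
convex, and it increases pointwise to $\phi$ as $\gamma\downarrow0$
\cite[Th.~1.25 and~2.26]{rw}. The envelopes and the proximity operators of a
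convex normal integrand are jointly measurable \cite[Chap.~14]{rw}. Finally,
nonnegative supermartingales and $\mcL^2$-bounded martingales converge a.s.

For $y=(x,\lambda)$ in $\Hy = \Hx\times\Hl$, write $\sF(y) = \sF(x)$ and
\begin{align*}
h(s,y) &= g(s,x)+p(s,\lambda), &
\Phi(y) &= \sF(x)+\sG(x)+\sH^\star(\lambda), \\
b(s,y) &= \bigl(\wn f(s,x)+L(s)^T\lambda,\, -L(s)x\bigr), &
\sK y &= (\sL^T\lambda,\,-\sL x).
\end{align*}
With $y_n = (x_n,\lambda_n)$, Algorithm~\eqref{algo} becomes
\[
y_{n+1} = T_{\gamma_{n+1}}(\xi_{n+1},y_n), \quad\text{where}\quad
T_\gamma(s,y) = \prox_{\gamma h(s,\cdot)}(y-\gamma b(s,y)).
\]
Put $\Delta_{n+1} = y_{n+1}-y_n$, and let $\bE_n$ be the conditional
expectation given $y_0,\xi_1,\dots,\xi_n$. Put also
$\kappa = \beta+\|L\| \in \mcL^{2m}(\mu)$ and $\sfb(y) = \bE_\mu b(\cdot,y)$.
Assumption~\ref{a:growth} and the integrated subgradient inequality for $f$
give
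\begin{equation}
\label{b}
\|b(s,y)\| \leq \kappa(s)(1+\|y\|), \qquad
\sfb(y) - \sK y \in \partial\sF(y).
\end{equation}
As $\sF$ is finite, the sum rule and~\eqref{saddle} show that $z\in\cS$ if and
only if $-\sK z\in\partial\Phi(z)$. As $\sK$ is skew-symmetric, this reads
\begin{equation}
\label{gap}
z\in\cS \quad\Longleftrightarrow\quad
\Phi(z)-\Phi(u)+\ps{\sK u,z} \leq 0 \ \text{ for all } u\in\dom\Phi .
\end{equation}

\paragraph*{Step 1: stability.}
We show that
\begin{equation}
\label{stab}
\begin{gathered}
\sup_n\bE\|y_n\|^{2m}<\infty, \qquad \sum_n\bE\|\Delta_n\|^2<\infty, \\
\|y_n-u\| \text{ converges a.s., for each } u\in\cS .
\end{gathered}
\end{equation}
Let $q\in\{1,m\}$, and let $u\in\cS$ have a $2q$-integrable representation. Set
$\varphi=(\varphi_g,\varphi_p)$ and
$\eta_{n+1} = b(\xi_{n+1},y_n)+\varphi(\xi_{n+1})$. Since
$\varphi(s)\in\partial h(s,u)$, we have
$u = \prox_{\gamma h(s,\cdot)}(u+\gamma\varphi(s))$, and~\eqref{firm} yields
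\begin{equation}
\label{compare}
\|y_{n+1}-u\|^2 + \|\Delta_{n+1}+\gamma_{n+1}\eta_{n+1}\|^2
\leq \|y_n-u-\gamma_{n+1}\eta_{n+1}\|^2 .
\end{equation}
By~\eqref{rep},
$-\bE_\mu\varphi-\sK u = (\bE_\mu\varphi_f,0)\in\partial\sF(u)$. Moreover,
$\bE_n\eta_{n+1} = \sfb(y_n)+\bE_\mu\varphi$. Using~\eqref{b}, the monotonicity
of $\partial\sF$ and the skew-symmetry of $\sK$, we get
\begin{equation}
\label{eta}
\ps{\bE_n\eta_{n+1},y_n-u}\geq0, \qquad
\|\eta_{n+1}\| \leq \rho(\xi_{n+1})(1+\|y_n-u\|),
\end{equation}
where $\rho = (1+\|u\|)\kappa+\|\varphi\| \in \mcL^{2q}(\mu)$. Taylor's formula
for $\|\cdot\|^{2q}$ gives
\[
\|v-w\|^{2q} \leq \|v\|^{2q} - 2q\|v\|^{2q-2}\ps{v,w}
 + q(2q-1)(\|v\|+\|w\|)^{2q-2}\|w\|^2 .
\]
Take $v=y_n-u$ and $w=\gamma_{n+1}\eta_{n+1}$, and put
$V_n = 1+\|y_n-u\|^{2q}$. By~\eqref{eta}, the first order term has a
nonpositive conditional mean. Since $(\gamma_n)$ is bounded, the last term is
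at most $C\gamma_{n+1}^2(1+\rho(\xi_{n+1}))^{2q}V_n$. Thus~\eqref{compare}
implies
\[
\bE_n V_{n+1} \leq (1+C\gamma_{n+1}^2)V_n .
\]
Hence $V_n/\prod_{k\leq n}(1+C\gamma_k^2)$ is a nonnegative supermartingale.
The product converges, so $(V_n)$ is bounded in $\mcL^1(\Omega)$ and converges
a.s. By Assumption~\ref{a:rep}, the choices $q=m$ and $q=1$ give the first and
the last claims of~\eqref{stab}. It also follows that
$\sup_n\bE\|\eta_n\|^2<\infty$. Expanding the right-hand side
of~\eqref{compare} and using~\eqref{eta} again, we obtain
\[
\bE\|\Delta_{n+1}+\gamma_{n+1}\eta_{n+1}\|^2
\leq \bE\|y_n-u\|^2-\bE\|y_{n+1}-u\|^2 + C\gamma_{n+1}^2 .
\]
The left-hand side is therefore summable, as is $\gamma_n^2\bE\|\eta_n\|^2$.
This proves the remaining claim.

\paragraph*{Step 2: a bound on the smoothed gap.}
Let $h_\varepsilon(s,\cdot)$ be the Moreau envelope of $h(s,\cdot)$, and set
\[
\Phi_\varepsilon(y) = \sF(y)+\bE_\mu h_\varepsilon(\cdot,y).
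\]
Choose $y_\star\in\cS$, with its function $\varphi\in\mcL^2(\mu)$ as in Step~1.
The function $h(\cdot,y_\star)$ is integrable because $y_\star\in\dom\Phi$. The
subgradient inequality at $y_\star$ and the definition of the envelope give
\[
\ps{\varphi(s),y-y_\star}-\frac\varepsilon2\|\varphi(s)\|^2
\leq h_\varepsilon(s,y)-h(s,y_\star)
\leq \frac{\|y-y_\star\|^2}{2\varepsilon}.
\]
So the convex function $\Phi_\varepsilon$ is finite, hence continuous, and by
monotone convergence,
\begin{equation}
\label{mono}
\Phi_\varepsilon(y)\uparrow\Phi(y) \ \text{ as } \varepsilon\downarrow0,
\quad\text{for every } y\in\Hy .
\end{equation}

Now fix $y\in\Hy$, $u\in\dom\Phi$ and $\gamma>0$. Abbreviate $b=b(s,y)$ and
$\delta=T_\gamma(s,y)-y$. The mean $d_\gamma(y)=\bE_\mu T_\gamma(\cdot,y)-y$
exists, since
$\|T_\gamma(s,y)-y_\star\| \leq \|y-y_\star\|+\gamma\|b+\varphi(s)\|$
by~\eqref{firm}. From $-\delta-\gamma b\in\gamma\partial h(s,y+\delta)$, we get
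\begin{align*}
\gamma\bigl(h_\gamma(s,y)-h(s,u)\bigr)
&\leq \gamma\bigl(h(s,y+\delta)-h(s,u)\bigr)+\tfrac12\|\delta\|^2 \\
&\leq \ps{\delta+\gamma b,\,u-y-\delta}+\tfrac12\|\delta\|^2 \\
&\leq \ps{\delta+\gamma b,\,u-y}+\tfrac12\gamma^2\|b\|^2 .
\end{align*}
By~\eqref{b}, $\ps{\sfb(y),u-y}\leq\sF(u)-\sF(y)-\ps{\sK u,y}$. Integration in
$s$ therefore gives the deterministic inequality
\begin{equation}
\label{key}
\gamma\bigl(\Phi_\gamma(y)-\Phi(u)+\ps{\sK u,y}\bigr)
\leq \ps{d_\gamma(y),u-y}+\tfrac12\gamma^2(1+\|y\|)^2\,\bE_\mu\kappa^2 .
\end{equation}

\paragraph*{Step 3: the cluster points are saddle points.}
The variables
$e_k = \Delta_k-d_{\gamma_k}(y_{k-1}) = \Delta_k-\bE_{k-1}\Delta_k$ are
martingale increments, and $\sum_k\bE\|e_k\|^2<\infty$ by~\eqref{stab}. For
each integer $R$, the partial sums of $\sum_k e_k$ and of
$\sum_k\ps{e_k,y_{k-1}}\mathbf 1_{\{\|y_{k-1}\|\leq R\}}$ are thus
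$\mcL^2$-bounded martingales, and they converge a.s. Together
with~\eqref{stab}, this provides an event of probability one on which $(y_n)$
is bounded and the three series
\[
\sum_k\|\Delta_k\|^2, \qquad \sum_k e_k, \qquad \sum_k\ps{e_k,y_{k-1}}
\]
converge. Fix an outcome in this event. For every $u\in\Hy$, the sums
\begin{multline*}
\sum_{k=1}^n\ps{d_{\gamma_k}(y_{k-1}),u-y_{k-1}} \\
= \frac12\Bigl(\|y_0-u\|^2-\|y_n-u\|^2+\sum_{k=1}^n\|\Delta_k\|^2\Bigr)
 - \sum_{k=1}^n\ps{e_k,u-y_{k-1}}
\end{multline*}
are then bounded in $n$. Let $u\in\dom\Phi$ and $\varepsilon>0$. For all but
finitely many $k$, we have $\gamma_k\leq\varepsilon$, and so
$\Phi_\varepsilon\leq\Phi_{\gamma_k}$. Summing~\eqref{key} at
$(\gamma,y)=(\gamma_k,y_{k-1})$, we find that
\[
\sup_n\ \sum_{k=1}^n\gamma_k
\bigl(\Phi_\varepsilon(y_{k-1})-\Phi(u)+\ps{\sK u,y_{k-1}}\bigr)<\infty .
\]
Let $z$ be a cluster point of the bounded sequence
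$\tilde y_n=\tau_n^{-1}\sum_{k=1}^n\gamma_k y_{k-1}$. Divide the last sum by
$\tau_n\to\infty$. Since $\Phi_\varepsilon$ is convex and continuous,
\[
\Phi_\varepsilon(z)-\Phi(u)+\ps{\sK u,z}\leq0 .
\]
Letting $\varepsilon\downarrow0$, we conclude from~\eqref{mono}
and~\eqref{gap} that $z\in\cS$.

\paragraph*{Step 4: there is only one cluster point.}
Choose finitely many points $u_0,\dots,u_r\in\cS$ whose affine hull contains
$\cS$. By~\eqref{stab}, almost surely all the sequences $\|y_n-u_i\|^2$
converge. Taking differences, we see that $\ps{y_n,v}$ converges for
$v=u_i-u_0$, and hence for every $v\in\cS-\cS$. The same is then true of the
averages $\ps{\tilde y_n,v}$. If $z$ and $z'$ are cluster points of
$(\tilde y_n)$, Step~3 allows us to take $v=z-z'$. This gives
$\ps{z,v}=\ps{z',v}$, that is, $z=z'$.

Thus $\tilde y_n$ converges a.s.\ to an $\cS$-valued random variable. Finally,
\[
(\bar x_n,\bar\lambda_n)-\tilde y_n
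= \frac1{\tau_n}\sum_{k=1}^n\gamma_k\Delta_k \longrightarrow 0
\quad\text{a.s.},
\]
because $\Delta_k\to0$ a.s.\ and $\tau_n\to\infty$. The moment bound was
obtained in~\eqref{stab}, so Theorem~\ref{th} is proven. \hfill$\square$

\begin{remark}
When the domain of $h(s,\cdot)$ depends on $s$, the iterates need not belong to
$\dom\Phi$, and the gap in~\eqref{gap} may be infinite along the trajectory.
In~\cite{bia,bh}, linear regularity serves to control how far the iterates are
from the common domain. In Step~3, only the continuous functions
$\Phi_\varepsilon$ are evaluated at the iterates, and the feasibility of the
limit comes from~\eqref{mono} together with its optimality. This is why no such
control is required.
\end{remark}

\end{document}
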